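\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\E}{\mathrm E}
\newcommand{\bdiag}{\operatorname{bdiag}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf The Hierarchical Group Factor Model with Predetermined Characteristics: Minimax Bounds and a Threshold for the Number of Rebalancing Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the Hierarchical Group Factor Model (HGFM) of \citet{zhang2026}, global and local factors are characteristic-weighted portfolios of $N$ assets observed on $T$ dates. With characteristics fixed in advance and $N=o(\sqrt T)$, the weight coefficients are estimated with relative error $T^{-1/2}$. We study how much of this accuracy survives when the characteristics respond to past returns through an unknown rule. The characteristics are constant within each of $m\ge2$ equal periods, and their canonical correlations across adjacent periods are at most a fixed $\rho\in(0,1)$. Under boundedness, stability and eigengap conditions, and provided that some rank exceeds one or there are exactly two groups, we prove a minimax lower bound and attain it when $m$ is fixed or $Nm\le\sqrt T$. For fixed $m$, the minimax rate is $\min(1,\sqrt{N/T})$, although the information matrix is well conditioned on every sample path. When $Nm\le\sqrt T$, the rate $T^{-1/2}$ is attainable if and only if $\liminf m/m^*>1$, where $m^*=\log N/\{2\log(1/\rho)\}$.
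\end{abstract}

\section{Introduction}

How accurately can characteristic-driven factors be estimated when the characteristics themselves respond to past returns? Market beta, market equity and book-to-market are known before the returns that they weight, but each is computed from earlier prices. They are predetermined without being strictly exogenous. We study the question in the Hierarchical Group Factor Model (HGFM) of \citet{zhang2026}, whose application uses these three characteristics.

There are $S$ groups, with $N_s$ assets in group $s$ and $N$ assets in total. At dates $t=1,\dots,T$, the returns of group $s$ satisfy
\begin{equation}\label{eq:hgfm}
Y_{s,t}=\mathbf B_s(\bC_g\bZ_{t-1}Y_t)+\mathbf U_s(\bC_s\bZ_{s,t-1}Y_{s,t})+\varepsilon_{s,t}.
\end{equation}
Here $Y_t$ stacks all returns, $\bZ_{s,t-1}\in\mathbb R^{K\times N_s}$ holds the characteristics of group $s$, and $\bZ_{t-1}=(\bZ_{1,t-1},\dots,\bZ_{S,t-1})$. The coefficients $\bC_g\in\mathbb R^{r_g\times K}$ and $\bC_s\in\mathbb R^{r_l\times K}$ turn characteristics into global and local portfolio weights, and $\mathbf B_s$ and $\mathbf U_s$ are loadings.

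\citet{zhang2026} analyze a quasi-maximum likelihood estimator (QMLE) with the whole characteristic array held fixed. For the relative error of the normalized weight coefficients, their Corollary~1 gives $O_p(\sqrt{N/T})$ when $N=o(T)$. Their Theorem~2 sharpens this to $O_p(T^{-1/2})$, with a normal limit, when $N=o(\sqrt T)$. The quasi-score is still a martingale when the characteristics are only predetermined, so the fixed design might appear to be a convenience. We show that the sharper rate depends on it.

We divide the sample into $m$ rebalancing periods of $n=T/m$ dates. At the start of each period the characteristics are updated by an unknown rule, subject to the bound $\rho$ on their canonical correlations with the previous ones. Suppose that $\max(r_g,r_l)\ge2$ or $S=2$. Under regularity conditions, and for $Nm\le\sqrt T$, we prove that the minimax relative error is of order
\begin{equation}\label{eq:intro}
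\min_{1\le l\le m}\max\Bigl\{\frac1{\sqrt{ln}},\ \rho^{\,m-l}\sqrt{\frac NT}\Bigr\}.
\end{equation}
Two consequences follow. First, for fixed $m$ the order is $\sqrt{N/T}$. The cruder of the two fixed-design bounds is then the best possible, and a single update of the characteristics is enough to cause the loss. Second, the rate $T^{-1/2}$ returns at a sharp threshold. It is attainable exactly when $\liminf m/m^*>1$, where $\rho^{m^*}=N^{-1/2}$. Thus more updates make estimation easier, although each gives feedback another opportunity to act.

The cause is the endogeneity of the factors. Within one period, the data can leave a component of the loadings undetermined, and this component lies in the span of the current characteristics. Under a fixed design, other periods reveal it. Under feedback, the new characteristics can align with the estimation noise of earlier periods, so that the undetermined component passes from one period to the next. It must grow by a factor $1/\rho$ at each update, and it cannot outgrow the total noise $\sqrt{N/T}$. This explains the second term of \eqref{eq:intro}.

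\paragraph*{Related literature.} Three lines of work bear on these results.

The first is estimation of simultaneous systems. \citet{lee2004} develops QMLE theory for spatial autoregressions, \citet{pu2025} treat reduced-rank interaction matrices, and \citet{zhang2026} introduce model \eqref{eq:hgfm} and the normalization that we use. It is classical that a covariance matrix determines such a system only up to a rotation, and that a change of regime can remove the ambiguity \citep{rigobon2003}. We quantify how well it does so when the new regime depends on past shocks.

The second is feedback in regressions and panels. \citet{nickell1981}, \citet{stambaugh1999} and \citet{mikusheva2023} derive the resulting bias of least squares. The last paper also corrects it when the feedback is linear and lasts finitely many periods. \citet{chamberlain2022} shows that feedback can destroy identification in short panels. In our setting the parameters remain identified, and the loss is one of rate that no bias correction can remove.

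The third, and the closest, is linear regression with adaptively collected data. \citet{khamaru2021} prove that adaptivity can inflate the standardized error of a single coefficient by at least the square root of the dimension; see also \citet{lattimore2023}. \citet{lin2023} show that the inflation is governed by the number of adaptive regressors when the others are i.i.d. The lower bound of \citet{khamaru2021} holds for a known sampling rule, but it restricts neither the conditioning of the design nor the number of adaptations. Ours uses the fact that the rule is unknown. In return it holds with well-conditioned information, a fixed number of characteristics and as few as one update, and it gives the exact dependence on the number of updates. Our estimator follows the principle of predictable debiasing weights due to \citet{deshpande2018}, with weights built from alternating projections \citep{kayalar1988}.

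Section~\ref{sec:model} sets out the model and the estimators, Section~\ref{sec:theory} states the bounds, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{The Model and Methodology}\label{sec:model}

\subsection{The HGFM with Predetermined Characteristics}

Throughout, $S\ge2$, $K$, the known ranks $1\le r_g,r_l\le K$, and $\rho\in(0,1)$ are fixed, and $N_s\ge c_0N$ for a fixed $c_0>0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

Let $\bA_g\in\mathbb R^{N\times K}$ stack the blocks $\bA_{g,s}=\mathbf B_s\bC_g$, and let $\bA_s=\mathbf U_s\bC_s$. These coefficient matrices are nonrandom. Put $\Gamma_g=T^{-1}\sum_t\bZ_{t-1}\bZ_{t-1}^\top$ and $\Gamma_s=T^{-1}\sum_t\bZ_{s,t-1}\bZ_{s,t-1}^\top$. The index $\alpha$ ranges over $\{g,1,\dots,S\}$, and $r_\alpha=r_l$ for $\alpha\ne g$. As in Proposition~3 of \citet{zhang2026}, the normalized weight coefficients are
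\begin{equation}\label{eq:norm}
\bC_\alpha=\Lambda_\alpha^{1/2}V_\alpha^\top\Gamma_\alpha^{-1/2},
\end{equation}
where $\Lambda_\alpha$ and $V_\alpha$ contain the $r_\alpha$ leading singular values and right singular vectors of $\bA_\alpha\Gamma_\alpha^{1/2}$. Under the conditions below $\|\bC_\alpha\|\asymp N^{-1/2}$, so we measure relative error by
\[
\ell(\widehat\bC)=\sqrt N\max_\alpha\min_J\|\widehat\bC_\alpha-J\bC_\alpha\|,
\]
where $J$ ranges over diagonal sign matrices.

Let $T=mn$ with $m\ge2$. The characteristics are constant on each period $\mathcal T_j=\{(j-1)n+1,\dots,jn\}$. For $t\in\mathcal T_j$ define
\[
W_j=N^{-1/2}\bdiag(\bZ_{1,t-1}^\top,\dots,\bZ_{S,t-1}^\top)\in\mathbb R^{N\times SK}.
\]
Let $G\in\mathbb R^{N\times SK}$ have $(s,s')$ block $\sqrt N(\bA_{g,s}+1\{s=s'\}\bA_s)$. Model \eqref{eq:hgfm} becomes
\begin{equation}\label{eq:model}
Y_t=Gx_t+\varepsilon_t,\qquad x_t=W_j^\top Y_t,\qquad t\in\mathcal T_j.
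\end{equation}
Let $\Pi_j$ be the orthogonal projection on the column space of $W_j$, and let $P_j=I-\Pi_j$.

\begin{condition}\label{c:pre}
There is a filtration $(\mathcal F_t)$ such that $W_j$ is $\mathcal F_{(j-1)n}$-measurable, and $\varepsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. For a constant $\kappa$, the entries of $\varepsilon_t$ are independent, with mean zero, variances $\phi_i\in[\kappa^{-1},\kappa]$ and fourth moments at most $\kappa$.
\end{condition}

\begin{condition}\label{c:reg}
Almost surely, for every $j$, the entries of $G$ and $W_j$ are at most $\kappa N^{-1/2}$ in absolute value, $W_j^\top W_j\succeq\kappa^{-1}I$, and $\|(I-W_j^\top G)^{-1}\|_2\le\kappa$. Each $\bA_\alpha$ has rank $r_\alpha$. Almost surely, the nonzero singular values of $\bA_\alpha\Gamma_\alpha^{1/2}$ differ from zero and from one another by at least $\kappa^{-1}$.
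\end{condition}

\begin{condition}\label{c:rho}
Almost surely, $\|\Pi_j\Pi_{j+1}\|_2\le\rho$ for $j=1,\dots,m-1$.
\end{condition}

Condition~\ref{c:pre} is sequential exogeneity with an unspecified feedback rule. Condition~\ref{c:reg} imposes, on each sample path, the boundedness, stability and eigengap requirements of the fixed-design theory. Condition~\ref{c:rho} bounds the uncentered canonical correlations between old and new characteristics within each group, and it can be checked in the data.

Let $\mathcal P$ be the class of all parameters, error laws and feedback rules that satisfy Conditions~\ref{c:pre}--\ref{c:rho}. The positive constants $c$ and $C$ depend only on $(S,K,c_0,\rho,\kappa)$ and may change between lines. Limits are taken as $N\to\infty$, with $m$ and $n$ depending on $N$. All $O_p$ statements are uniform over $\mathcal P$.

\subsection{Identification from Successive Periods}

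Write $\Phi=\diag(\phi_1,\dots,\phi_N)$ and $H=\Phi^{-1}G$. The next result describes what least squares recovers within a period.

\begin{proposition}\label{p:id}
Suppose that Conditions~\ref{c:pre}--\ref{c:rho} hold.
\begin{enumerate}
\item[(a)] For $t\in\mathcal T_j$, $Y_t=F_jx_t+e_t$, where $F_j$ is $\mathcal F_{(j-1)n}$-measurable, $\E(e_tx_t^\top\mid\mathcal F_{t-1})=0$, and $P_j\Phi^{-1}F_j=P_jH$.
\item[(b)] Almost surely, $m^{-1}\sum_jP_j\succeq\frac13(1-\rho)I$.
\item[(c)] For large $N$, almost every realization of the characteristics, regarded as a fixed design, satisfies the information condition of \citet[Condition~7]{zhang2026}. That is, the Hessian of their population criterion at the truth, evaluated in a direction $(\dot\bA_\alpha,\dot\tau)$ with $\tau_i=\log\phi_i$, lies between $c$ and $C$ times $\sum_\alpha\|\dot\bA_\alpha\|^2+N^{-1}\|\dot\tau\|^2$.
\end{enumerate}
\end{proposition}

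By part (a), endogeneity affects only $\Pi_jH$. By part (b), the periods together cover every direction. Part (c) shows that the lower bound below does not come from weak information.

\subsection{A Pooled and a Sequential Estimator}\label{sec:est}

Let $\widehat F_j$ be the least squares coefficient of $Y_t$ on $x_t$ in period $j$. Let $\widehat\phi_i^{\rm res}$ be the mean squared residual of asset $i$ over all $T$ dates. These residual variances have a downward bias of
\[
\chi_i(\phi)=\frac1m\sum_j\bigl[\Phi W_j(W_j^\top\Phi W_j)^{-1}W_j^\top\Phi\bigr]_{ii}.
\]
We therefore define $\widehat\phi$ as the fixed point of $\phi\mapsto\operatorname{clip}\{\widehat\phi^{\rm res}+\chi(\phi)\}$, where clip truncates each coordinate to $[\kappa^{-1},\kappa]$. This map is a contraction for large $N$.

Put $\widehat H_j=\widehat\Phi^{-1}\widehat F_j$. The \emph{pooled estimator} of $H$ is
\[
\overline H=\Bigl(\sum_jP_j\Bigr)^{-1}\sum_jP_j\widehat H_j.
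\]
It weights period $j$ by a matrix that depends on later characteristics, and hence possibly on the errors of period $j$. To remove this dependence, define
\begin{equation}\label{eq:k}
\beta_l=\rho^{\,m-l}\min(1,\sqrt{N/T}),\qquad k=\min\{l\ge1:\beta_l\ge(ln)^{-1/2}\}\le m,
\end{equation}
and
\[
L_j=\frac1k\sum_{l=1}^{\min(j,k)}\Pi_l\Pi_{l+1}\cdots\Pi_{j-1},\qquad j=1,\dots,m+1,
\]
where an empty product is $I$. The \emph{sequential estimator} is
\begin{equation}\label{eq:seq}
\widetilde H=\sum_{j=1}^mL_jP_j\widehat H_j+L_{m+1}\overline H.
\end{equation}
The weight $L_jP_j$ is known before period $j$ begins. The pooled estimator enters only through $L_{m+1}$, whose norm is $O(\rho^{m-k})$.

We estimate $G$ by $\widehat\Phi\overline H$ or $\widehat\Phi\widetilde H$. We read $\sqrt N\bA_{g,s}$ from block $(s,s+1)$, with indices modulo $S$, and $\sqrt N\bA_s$ from block $(s,s)$ minus block $(s,s+1)$. Formula \eqref{eq:norm} then gives the estimators $\overline\bC$ and $\widetilde\bC$, respectively.

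\section{Theoretical Results}\label{sec:theory}

The results are expressed through
\[
\psi=\min_{1\le l\le m}\max\{(ln)^{-1/2},\beta_l\},\qquad m^*=\frac{\log N}{2\log(1/\rho)}.
\]

\subsection{Minimax Lower Bound}

\begin{theorem}\label{t:lower}
Suppose that $\max(r_g,r_l)\ge2$ or $S=2$, and that $\kappa$ exceeds a constant depending only on $(S,K,c_0,\rho)$. There are constants $c>0$ and $N_0$ such that, for all $N\ge N_0$, $m\ge2$ and $n\ge1$,
\[
\inf_{\widehat\bC}\ \sup_{\mathcal P}\ \Pr\{\ell(\widehat\bC)\ge c\psi\}\ge\frac25.
\]
The infimum is over all estimators based on the returns and characteristics. The bound holds even if the errors are known to be standard normal.
\end{theorem}

Theorem~\ref{t:lower} covers the computed QMLE and every bias-corrected version of it. It does not contradict \citet{zhang2026}, who assume a fixed design. Nor does it arise from the randomness of $\Gamma_\alpha$ in \eqref{eq:norm}, since the proof first bounds the error in the nonrandom matrices $N\bA_\alpha^\top\bA_\alpha$.

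The proof constructs two mixtures of models that differ by a sign $\omega$. At each update, the characteristic of an asset takes a random step whose direction is tilted by a statistic of past returns. The tilt is chosen so that the characteristics and the past returns together reveal almost nothing about $\omega$. The accumulated steps form both the new characteristic and the direction in which the two sets of loadings differ. Endogeneity then hides this difference during the next period.

\subsection{Attainability}

\begin{theorem}\label{t:upper}
Suppose that Conditions~\ref{c:pre}--\ref{c:rho} hold, with any ranks and any $S\ge2$.
\begin{enumerate}
\item[(a)] If $Nm^2\le T$, then $\ell(\overline\bC)=O_p(\sqrt{N/T})$.
\item[(b)] If $Nm\le\sqrt T$, then $\ell(\widetilde\bC)=O_p(\psi)$.
\item[(c)] If $Nm\le\sqrt T$ and the characteristics are nonrandom, then $\ell(\overline\bC)=O_p(T^{-1/2})$.
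\item[(d)] If $Nm\le\sqrt T$, then the orthogonal projection on the row space of each $\bC_\alpha$ can be estimated with error $O_p(T^{-1/2})$.
\end{enumerate}
\end{theorem}

Part (b) matches Theorem~\ref{t:lower} up to a constant. Part (c) shows that, in this range, the whole gap between $\psi$ and $T^{-1/2}$ is due to feedback. Part (d) locates the damage. The span of the factor portfolios keeps the fixed-design rate, so the loss falls on their rotation and scale within that span.

\subsection{The Number of Rebalancing Periods}

\begin{corollary}\label{cor:fixed}
Under the assumptions of Theorem~\ref{t:lower}, let $m\ge2$ be fixed. The minimax rate for $\ell$ over $\mathcal P$ is $\min(1,\sqrt{N/T})$. In particular, uniform consistency in $\ell$ is possible if and only if $N=o(T)$.
\end{corollary}

\begin{corollary}\label{cor:thr}
Under the assumptions of Theorem~\ref{t:lower}, let $Nm\le\sqrt T$. An estimator with $\ell=O_p(T^{-1/2})$ uniformly over $\mathcal P$ exists if and only if $\liminf m/m^*>1$. If $\limsup m/m^*<1$, the minimax rate is $\rho^m\sqrt{N/T}$.
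\end{corollary}

The threshold $m^*$ is the number of updates needed for a correlation of $\rho$ per update to decay to $N^{-1/2}$, the typical correlation between independent cross sections. For $N=100$ and $\rho=0.9$ it is about $22$. Adding dates within periods does not change $m^*$.

\begin{remark}[Scope of the lower bound]
Theorem~\ref{t:lower} is a worst-case statement over unknown feedback rules. It does not assert that a particular empirical characteristic causes a loss of this size. It also excludes the case $S\ge3$ with $r_g=r_l=1$, which is the specification selected in the application of \citet{zhang2026}. In that case, for $Nm\le\sqrt T$, Theorem~\ref{t:upper}(d) estimates the direction of each weight vector at rate $T^{-1/2}$ for every $m\ge2$. We do not determine the optimal rate for its scale.
\end{remark}

\section{Conclusion}\label{sec:conc}

When some rank exceeds one or there are two groups, the fixed-design rate for the HGFM weight coefficients does not extend to all predetermined characteristics. For $Nm\le\sqrt T$ and under Conditions~\ref{c:pre}--\ref{c:rho}, the minimax rate is \eqref{eq:intro}. It moves from $\sqrt{N/T}$ to $T^{-1/2}$ as the number of periods passes $\log N/\{2\log(1/\rho)\}$, and an estimator built from period-by-period least squares attains it.

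Three questions remain open. The first is the optimal rate for the scale of rank-one factors with at least three groups. The second is the optimal rate when the feedback rule is known. The third is whether $\psi$ is attainable when $m$ grows and $Nm>\sqrt T$.

\appendix

\section{Preliminary Results}

We assume throughout that $N$ exceeds a large constant. The sequence $\beta_l$ increases and $(ln)^{-1/2}$ decreases. Hence $\psi=\min[\{(k-1)n\}^{-1/2},\beta_k]$, where the first term is infinite if $k=1$. For $k>1$ we have $\beta_k=\beta_{k-1}/\rho<\{(k-1)n\}^{-1/2}/\rho$. Also $\beta_k\ge T^{-1/2}$, which forces $\rho^{m-k}\ge N^{-1/2}$. Therefore
\begin{equation}\label{eq:facts}
\psi\le\beta_k\le1,\qquad(kn)^{-1/2}\le\beta_k\le\psi/\rho,\qquad(k-1)n\psi^2\le1,\qquad m-k\le m^*.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:id}]
(a) Let $R_j=(I-W_j^\top G)^{-1}$ and $\Psi_j=\Phi W_j(W_j^\top\Phi W_j)^{-1}$. By \eqref{eq:model}, $x_t=R_jW_j^\top\varepsilon_t$. Set
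\begin{equation}\label{eq:F}
F_j=G+\Psi_jR_j^{-1},\qquad e_t=(I-\Psi_jW_j^\top)\varepsilon_t.
\end{equation}
Then $Y_t=F_jx_t+e_t$ and $\E(e_tx_t^\top\mid\mathcal F_{t-1})=(I-\Psi_jW_j^\top)\Phi W_jR_j^\top=0$. The last claim follows from $P_j\Phi^{-1}\Psi_j=0$.

(b) Let $O$ and $O'$ be orthonormal bases for the ranges of $\Pi_j$ and $\Pi_{j+1}$. The Gram matrix of $(O,O')$ has identity diagonal blocks and off-diagonal blocks of norm at most $\rho$. Hence $\|\Pi_j+\Pi_{j+1}\|_2\le1+\rho$, and $P_j+P_{j+1}\succeq(1-\rho)I$. Sum this over $\lfloor m/2\rfloor\ge m/3$ disjoint pairs.

(c) The population criterion depends only on second moments. Its Hessian is therefore the Gaussian Fisher information divided by $NT$. In the given direction it equals
\[
\frac1{2Nm}\sum_j\|\Theta_j+\Theta_j^\top+\diag(\dot\tau)\|^2,\qquad\Theta_j=\Phi^{-1/2}\dot GR_jW_j^\top\Phi^{1/2}.
\]
Since $\|\dot G\|^2\asymp N\sum_\alpha\|\dot\bA_\alpha\|^2$, the upper bound is immediate. Let $\Pi'$ project on the range of $\Phi^{1/2}W_j$. Then $(I-\Pi')\Theta_j^\top=0$, so
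\[
\|\Theta_j+\Theta_j^\top\|\ge\|(I-\Pi')\Theta_j\|\ge c\min_X\|\Phi^{-1/2}\dot G-\Phi^{1/2}W_jX\|\ge c\|P_j\Phi^{-1}\dot G\|.
\]
The diagonal of $\Theta_j$ has norm at most $CN^{-1/2}\|\dot G\|$. By (b), the average over $j$ of $\|\Theta_j+\Theta_j^\top+\diag(\dot\tau)\|^2$ is at least $c\|\dot G\|^2+\|\dot\tau\|^2-CN^{-1/2}\|\dot G\|\|\dot\tau\|$. This gives the lower bound for large $N$.
\end{proof}

The next lemma reduces both theorems to estimation of $Q_\alpha=N\bA_\alpha^\top\bA_\alpha$.

\begin{lemma}\label{l:Q}
Suppose that Condition~\ref{c:reg} holds.
\begin{enumerate}
\item[(a)] If $\ell(\widehat\bC)\le1$, then $\|N\widehat\bC_\alpha^\top\widehat\bC_\alpha\Gamma_\alpha\widehat\bC_\alpha^\top\widehat\bC_\alpha-Q_\alpha\|\le C\ell(\widehat\bC)$.
\item[(b)] If $\widehat\bC$ is obtained from matrices $\widehat\bA_\alpha$ by \eqref{eq:norm}, and $\widehat Q_\alpha=N\widehat\bA_\alpha^\top\widehat\bA_\alpha$, then $\ell(\widehat\bC)\le C\max_\alpha\|\widehat Q_\alpha-Q_\alpha\|$.
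\end{enumerate}
\end{lemma}

\begin{proof}
The eigenvalues of $\Gamma_\alpha/N$ lie in $[c,C]$, and $\sqrt N\bC_\alpha$ is bounded. By \eqref{eq:norm}, $Q_\alpha=N\bC_\alpha^\top\bC_\alpha\Gamma_\alpha\bC_\alpha^\top\bC_\alpha$. This is a polynomial in $\sqrt N\bC_\alpha$ and $\Gamma_\alpha/N$ that is unaffected by row signs, which proves (a).

For (b), $(\Lambda_\alpha^2,V_\alpha)$ are the leading eigenpairs of $(\Gamma_\alpha/N)^{1/2}Q_\alpha(\Gamma_\alpha/N)^{1/2}$. These eigenvalues are separated from zero and from one another. The Weyl and Davis--Kahan inequalities give the claim when $\max_\alpha\|\widehat Q_\alpha-Q_\alpha\|\le c$. Otherwise it follows from $\ell(\widehat\bC)\le C(1+\max_\alpha\|\widehat Q_\alpha\|^{1/4})$.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}

We use the method of two mixtures \citep[Chapter~2]{tsybakov2009}. We first build a feedback rule for one asset, then a system with two portfolios, and finally embed that system in the HGFM.

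\subsection{A feedback rule that hides a sign}

Fix $a>0$, precisions $\lambda_1,\dots,\lambda_m>0$, steps $h_2,\dots,h_m\ge0$ and a sign $\omega\in\{-1,1\}$. Let $\varphi_j$ be the $\mathcal N(0,1/\lambda_j)$ density. For real $X_1,\dots,X_m$, define
\begin{align*}
f_1(u)&=(2a)^{-1}1\{|u|\le a\}\,\varphi_1(X_1-u),\\
f_{j+1}(u)&=\min\{f_j(u-h_{j+1}),f_j(u+h_{j+1})\}\,\varphi_{j+1}(X_{j+1}-u).
\end{align*}
Draw $u_1$ uniformly from $[-a,a]$ and set $\xi_1=1$. At stage $j$, draw $X_j\sim\mathcal N(u_j,1/\lambda_j)$. If $\xi_j=0$ or $f_j(u_j)=0$, set $\xi_{j+1}=0$. Otherwise let $\xi_{j+1}$ take each value $z\in\{-1,1\}$ with probability
\begin{equation}\label{eq:rule}
\tfrac12\min\bigl\{1,\ f_j(u_j-2\omega zh_{j+1})/f_j(u_j)\bigr\},
\end{equation}
and the value $0$ with the remaining probability. Then set $u_{j+1}=u_j-\omega h_{j+1}\xi_{j+1}$. Rule \eqref{eq:rule} is the acceptance rule of \citet{metropolis1953}, but the chain moves only halfway to the accepted point.

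\begin{lemma}\label{l:walk}
For every $j\le m$, the following hold.
\begin{enumerate}
\item[(a)] The law of $(u_j,X_1,\dots,X_j,\xi_2,\dots,\xi_j)$ does not depend on $\omega$. It is unchanged if any of $\xi_2,\dots,\xi_j$ changes sign.
\item[(b)] $\Pr(\xi_j=0)\le\bigl\{a^{-1}+2(\sum_{l=1}^m\lambda_l)^{1/2}\bigr\}\sum_{l=2}^jh_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that, on the event that $(\xi_2,\dots,\xi_j)$ equals a given sequence of nonzero signs, $(u_j,X_1,\dots,X_j)$ has subprobability density $2^{1-j}f_j$. This is clear for $j=1$. Assume it for $j$ and write $h=h_{j+1}$. The outcome $\xi_{j+1}=z$, $u_{j+1}=u$ requires $u_j=u+\omega zh$. By \eqref{eq:rule}, its density is
\[
2^{-j}\min\{f_j(u+\omega zh),f_j(u-\omega zh)\}=2^{-j}\min\{f_j(u-h),f_j(u+h)\}.
\]
Multiplying by the density of $X_{j+1}$ proves the claim for $j+1$. If instead the first zero occurs at index $j+1$, the density of $(u_j,X_1,\dots,X_j)$ is
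\[
2^{1-j}\Bigl[f_j(u)-\tfrac12\sum_{z=\pm1}\min\{f_j(u),f_j(u+2zh)\}\Bigr],
\]
and $u$ never moves again. None of these expressions involves $\omega$ or the signs, which proves (a).

By the claim, the probability that the first zero occurs at index $j+1$ is
\[
\iint\bigl[f_j(u)-\min\{f_j(u-h),f_j(u+h)\}\bigr]\,du\,dX,\qquad X=(X_1,\dots,X_j).
\]
Products and minima preserve log-concavity, so each superlevel set of $f_j$ is an interval. Taking the minimum of the two shifts shortens this interval by at most $2h$. The inner integral is thus at most $2h\sup_uf_j(u)$.

With $s_l=h_{l+1}+\dots+h_j$, we have
\[
f_j(u)\le(2a)^{-1}1\{|u+s_1|\le a\}\,\mathcal L(u),\qquad\mathcal L(u)=\prod_{l\le j}\varphi_l(X_l-u-s_l).
\]
For each $u$, $\int\mathcal L\,dX=1$, and $\int|\partial_u\mathcal L|\,dX\le(\sum_l\lambda_l)^{1/2}$ by the Cauchy--Schwarz inequality. On an interval of length $2a$, $\sup\mathcal L\le(2a)^{-1}\int\mathcal L\,du+\int|\partial_u\mathcal L|\,du$. Hence $\int\sup_uf_j\,dX\le(2a)^{-1}+(\sum_l\lambda_l)^{1/2}$. Summing over the index of the first zero gives (b).
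\end{proof}

\subsection{A system with two portfolios}

Let $b$ be the largest even integer not exceeding $c_0N/(4S+3K)$, and let $\theta=1/(8S)$. The \emph{core} consists of two disjoint sets of assets, $I_1$ and $I_2$. Each is split into $S$ \emph{pieces}. Each piece contains $b$ \emph{anchors}, which carry the sign to be estimated, and $b$ \emph{movers}, whose characteristics follow the rule above. For a vector on the core, the superscript $(q)$ denotes its restriction to $I_q$.

Let $v\in\mathbb R^{I_1}$ equal $(Sb)^{-1/2}$ on anchors and zero on movers. Until Section~\ref{sec:embed}, the symbols $Y_t,x_t,W_j,P_j$ refer to model \eqref{eq:model} on the core, with standard normal errors and
\[
G(\gamma)=\begin{pmatrix}\theta v&\gamma^{(1)}\\ \gamma^{(2)}&0\end{pmatrix},\qquad W_j=\bdiag(w_j^{(1)},w_j^{(2)}).
\]
Thus $x_t=(x_{1t},x_{2t})^\top$. Given the past, $W_j^\top\varepsilon_t$ and $P_j\varepsilon_t$ are independent. The conditional law of $Y_t$ is therefore described by
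\begin{equation}\label{eq:true}
x_t\sim\mathcal N\{0,\Sigma_j(\gamma)\},\qquad P_jY_t\mid x_t\sim\mathcal N\{P_jG(\gamma)x_t,P_j\},
\end{equation}
where $\Sigma_j(\gamma)^{-1}=\{I-W_j^\top G(\gamma)\}^\top(W_j^\top W_j)^{-1}\{I-W_j^\top G(\gamma)\}$.

\paragraph{Scales.} Let $c_1\le\theta$ and $c_2\le(1-\rho)/4$ be small positive constants, chosen below. The constants $C$ in this appendix do not depend on them. With $k$ as in \eqref{eq:k}, put
\[
a=c_1\max(N,T)^{-1/2},\qquad\delta=c_1c_2\psi N^{-1/2},\qquad\eta_j=(m-j+1)^{-2}.
\]
Let $\sigma_j=\delta$ for $j\le k$ and $\sigma_j=(1+\eta_j)\sigma_{j-1}/\rho$ for $j>k$. Let $h_j=(\sigma_j^2-\sigma_{j-1}^2)^{1/2}$. Since $\prod_{l\ge1}(1+l^{-2})<4$ and $\psi\le\beta_k$, we have $\sigma_m\le4\rho^{k-m}\delta\le4c_2a$. Consequently,
\begin{equation}\label{eq:scales}
\sigma_j\le4c_2a\rho^{m-j},\qquad\sum_{l=2}^jh_l\le\frac{\sigma_j}{1-\rho}\le a\qquad(k\le j\le m).
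\end{equation}

\paragraph{Coefficients.} Each mover $i$ has an independent starting value $u_{i1}$, uniform on $[-a,a]$, and steps $\xi_{ij}\in\{-1,0,1\}$ whose law is specified in Section~\ref{sec:exp}. Put
\[
d_{ij}=\sum_{l=2}^jh_l\xi_{il},\qquad u_{ij}=u_{i1}-\omega d_{ij}.
\]
For anchors, put $d_{ij}=\delta$ and $u_{ij}=0$. Collect these in vectors $d_j$ and $u_j$. The true coefficient vector is
\[
\gamma=u_j+\omega d_j.
\]
It does not depend on $j$. It equals $\omega\delta$ on anchors and $u_{i1}$ on movers. By \eqref{eq:scales}, $|\gamma_i|\le a$, $|d_{ij}|\le a$ and $|u_{ij}|\le2a$. Hence $\|G(\gamma)\|_2\le2\theta$ and $\|G(\pm d_j)\|_2\le2\theta$.

\paragraph{Characteristics.} For $j\ge k$, the intended design is
\begin{equation}\label{eq:design}
w_j^{(1)}=\frac{d_j^{(1)}}{\sqrt{Sb}\,\sigma_j},\qquad w_j^{(2)}=-\frac{d_j^{(2)}}{\sqrt{Sb}\,(\sigma_j-\theta\delta)}.
\end{equation}
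The matrix $W_k$ is nonrandom and supported on the anchors. Let $W^\circ$ be $W_k$ with the signs reversed on half of the anchors in every piece. On each piece, its columns are orthogonal to every $d_j$. Before period $k$, the design alternates between $W_k$ and $W^\circ$, ending with $W_{k-1}=W^\circ$.

Before each period $j>k$, we check that every piece $I$ satisfies
\begin{equation}\label{eq:check}
\Bigl|\frac1b\sum_{i\in I}d_{il}d_{ij}-\sigma_l^2\Bigr|\le\frac{\eta_j\sigma_l^2}{10},\qquad l=j-1,\,j.
\end{equation}
Let $\nu$ be the first period at which a check fails, with $\nu=m+1$ if none does. We use \eqref{eq:design} for $k\le j<\nu$. From period $\nu$ on, the design alternates between $W^\circ$ and $W_k$, starting with $W^\circ$.

For $k<j<\nu$, the absolute cosine between $d_{j-1}$ and $d_j$ on any piece is at most
\[
\frac{\sigma_{j-1}}{\sigma_j}\cdot\frac{1+\eta_j/10}{1-\eta_j/10}\le\rho.
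\]
Here we used $\eta_{j-1}\le\eta_j$ and $b^{-1}\sum_{i\in I}d_{ik}^2=\sigma_k^2$. At every other update, the old and new columns are orthogonal on each piece. By the Cauchy--Schwarz inequality, the bound $\rho$ also holds on unions of pieces.

On every path, the entries of $w_j^{(q)}$ are at most $CN^{-1/2}$ in absolute value. Its squared norm on each piece of $I_q$ lies in $[0.9/S,4/S]$. It follows that $\|W_j^\top G(\gamma')\|_2\le1/2$ and $cI\preceq\Sigma_j(\gamma')\preceq16I$ for $\gamma'\in\{\gamma,d_j,-d_j\}$.

The scaling in \eqref{eq:design} is chosen so that
\begin{equation}\label{eq:equal}
\Sigma_j(d_j)=\Sigma_j(-d_j)=:\overline\Sigma_j\qquad(j<\nu).
\end{equation}
Indeed, under \eqref{eq:design},
\[
I-W_j^\top G(\omega d_j)=\begin{pmatrix}1-\theta\delta/\sigma_j&-\omega\sqrt{Sb}\,\sigma_j\|w_j^{(1)}\|^2\\[2pt]\omega\sqrt{Sb}\,(\sigma_j-\theta\delta)\|w_j^{(2)}\|^2&1\end{pmatrix}.
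\]
The off-diagonal entry of $\Sigma_j(\omega d_j)^{-1}$ is $\omega\sqrt{Sb}\{-(1-\theta\delta/\sigma_j)\sigma_j+\sigma_j-\theta\delta\}=0$, and its diagonal entries are even in $\omega$. For $j<k$ we have $d_j=d_k$, and either $W_j=W_k$ or $W_j^\top d_j=0$. This proves \eqref{eq:equal}.

\subsection{The sign cannot be recovered}\label{sec:exp}

\paragraph{Step 1: an auxiliary experiment.} In period $j$, draw independent $\zeta_t\sim\mathcal N(0,I_2)$ for $t\in\mathcal T_j$, and set $\lambda_j=16\sum_{t\in\mathcal T_j}\|\zeta_t\|^2$. Independently for each mover, draw $X_{ij}\sim\mathcal N(u_{ij},1/\lambda_j)$. At the end of the period, draw $\xi_{i,j+1}$ by the rule \eqref{eq:rule}. Given $\zeta=(\zeta_t)_{t\le T}$, the movers are independent copies of the process in Lemma~\ref{l:walk}.

For $j<\nu$, we generate returns as follows. Put $x_t=\overline\Sigma_j^{1/2}\zeta_t$ and $\mathbf x_q=(x_{qt})_{t\in\mathcal T_j}$, so that $\|\mathbf x_q\|^2\le\lambda_j$. For each mover $i\in I_1$, independently draw
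\[
(y_{it})_{t\in\mathcal T_j}\sim\mathcal N\bigl(X_{ij}\mathbf x_2,\ I_n-\mathbf x_2\mathbf x_2^\top/\lambda_j\bigr).
\]
For movers in $I_2$, use $\mathbf x_1$ in place of $\mathbf x_2$. For anchors, draw independent $y_{it}\sim\mathcal N(\theta v_ix_{1t},1)$ on $I_1$ and $y_{it}\sim\mathcal N(0,1)$ on $I_2$. Define $Y_t$ by $W_j^\top Y_t=x_t$ and $P_jY_t=P_jy_t$.

Let $\mathbb Q_\omega$ be the resulting law, including the draw of $u_1$. The index $\nu$, the characteristics and the returns before period $\nu$ are generated from $(\zeta,X,\xi)$ without reference to $\omega$. By Lemma~\ref{l:walk}(a), their joint law is the same under $\mathbb Q_1$ and $\mathbb Q_{-1}$.

\paragraph{Step 2: the checks rarely fail.} Since $\E\sum_j\lambda_j=32T$, we have $\sum_j\lambda_j\le3200T$ with probability at least $0.99$. Condition on such a $\zeta$. By Lemma~\ref{l:walk}(b), $a\le T^{-1/2}$ and \eqref{eq:scales},
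\[
\Pr(\xi_{ij}=0\mid\zeta)\le C\sigma_j/a\le Cc_2\rho^{m-j}\le\eta_j/20\qquad(j>k).
\]
The last inequality holds for small $c_2$ because $\sup_{l\ge0}(l+1)^2\rho^l<\infty$. By the sign symmetry in Lemma~\ref{l:walk}(a), the average in \eqref{eq:check} has conditional mean
\[
\delta^2+\sum_{l'=2}^lh_{l'}^2\Pr(\xi_{il'}\ne0\mid\zeta)\in[(1-\eta_j/20)\sigma_l^2,\ \sigma_l^2].
\]
Its conditional variance is at most $C\sigma_l^4/b$, by \eqref{eq:scales} and $\sigma_j\le2\sigma_{j-1}/\rho$. By Chebyshev's inequality and \eqref{eq:facts}, the conditional probability that some check fails is at most
\[
\frac Cb\sum_{j>k}\eta_j^{-2}\le\frac{C(m-k)^5}b\le\frac{C(\log N)^5}N.
\]
Thus $\mathbb Q_\omega(\nu>m)\ge0.98$ for large $N$.

\paragraph{Step 3: the auxiliary returns nearly follow the model.} Condition on $\gamma$ and on all variables drawn before a period $j<\nu$. After integrating out the $X_{ij}$, the vectors $y_t$ are independent $\mathcal N\{G(u_j)x_t,I\}$ given the $\zeta_t$. Hence the $Y_t$, $t\in\mathcal T_j$, are i.i.d.\ with
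\[
x_t\sim\mathcal N\{0,\Sigma_j(\omega d_j)\},\qquad P_jY_t\mid x_t\sim\mathcal N\{P_jG(u_j)x_t,P_j\}.
\]
Since $\gamma=u_j+\omega d_j$, we have $\|\Sigma_j(\gamma)-\Sigma_j(\omega d_j)\|\le C\|W_j^\top u_j\|$ and $\|P_j\{G(\gamma)-G(u_j)\}\|=\|P_jd_j\|$. The Kullback--Leibler divergence of this law from \eqref{eq:true} is therefore at most
\begin{equation}\label{eq:kl}
C\bigl(\|W_j^\top u_j\|^2+\|P_jd_j\|^2\bigr)
\end{equation}
per date.

For $j<k$, $W_j^\top u_j=0$ and $\|P_jd_j\|^2\le N\delta^2$. For $j\ge k$, take $W_j$ as in \eqref{eq:design}, whether or not $j<\nu$. Then $P_jd_j=0$. Given $\zeta$, each coordinate of $W_j^\top u_j$ is a sum of at most $N$ independent terms bounded by $CaN^{-1/2}$. These terms have mean zero by the sign symmetry in Lemma~\ref{l:walk}(a), so $\E\|W_j^\top u_j\|^2\le Ca^2$. By \eqref{eq:facts}, the $\mathbb Q_\omega$-expectation of the sum of \eqref{eq:kl} over all dates before period $\nu$ is at most
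\begin{equation}\label{eq:kltotal}
C\{Ta^2+(k-1)nN\delta^2\}\le Cc_1^2.
\end{equation}

\paragraph{Step 4: an exact model.} Define a law $\mathbb P_\omega$ as follows. Draw $u_1$, which fixes $\gamma$. In every period, generate the returns from \eqref{eq:model} with fresh standard normal errors. At the end of a period $j<\nu$, use independent randomization to draw $\lambda_j$ and $(X_{ij})_i$ from their conditional law under $\mathbb Q_\omega$. The conditioning variables are $\gamma$, the earlier $\lambda$'s and $X$'s, the steps drawn so far, and the returns through period $j$. Then draw the $\xi_{i,j+1}$ by the rule \eqref{eq:rule}.

For each fixed $(\omega,\gamma)$, the next design depends only on past returns and independent randomization. Thus Condition~\ref{c:pre} holds, and $\mathbb P_\omega$ is a mixture of models with predetermined characteristics.

Consider the history of $(\gamma,Y,\lambda,X,\xi)$ stopped just before the returns of period $\nu$. Its laws under $\mathbb Q_\omega$ and $\mathbb P_\omega$ have the same transition kernels, except for those of the returns. By the chain rule, their divergence is bounded by \eqref{eq:kltotal}. For small $c_1$, Pinsker's inequality makes their total variation distance at most $0.01$. Steps 1 and 2 then show that every $\widehat\omega\in\{-1,1\}$ computed from returns and characteristics satisfies
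\begin{equation}\label{eq:test}
\sum_{\omega=\pm1}\mathbb P_\omega(\widehat\omega\ne\omega)\ge\sum_{\omega=\pm1}\mathbb Q_\omega(\widehat\omega\ne\omega,\ \nu>m)-0.02=\mathbb Q_1(\nu>m)-0.02\ge0.96.
\end{equation}
The same bound holds if $\widehat\omega$ also uses independent randomization.

\subsection{Embedding in the HGFM}\label{sec:embed}

We now return to the full model, and place the core according to any one of the following cases that applies.
\begin{enumerate}
\item[(i)] If $r_l\ge2$, put the core in group 1. Use $w_j^{(1)}$ and $w_j^{(2)}$ as the columns of $W_j$ for the first two characteristics of that group. The core rows of the first two columns of $\sqrt N\bA_1$ equal $G(\gamma)$.
\item[(ii)] If $r_g\ge2$, put one piece of $I_1$ and one piece of $I_2$ in each group. Use the restriction of $w_j^{(q)}$ to a group as the column for its $q$th characteristic. The core rows of the first two columns of $\sqrt N\bA_g$ equal $G(\gamma)$.
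\item[(iii)] If $S=2$, put $I_q$ in group $q$, and use $w_j^{(q)}$ as the column for its first characteristic. The core rows of the first columns of $\sqrt N\bA_g$, $\sqrt N\bA_1$ and $\sqrt N\bA_2$ equal $\gamma$, $\theta v-\gamma^{(1)}$ and $-\gamma^{(2)}$, respectively.
\end{enumerate}

Each remaining column of $W_j$ is supported on its own set of $b$ further assets in the relevant group. These assets have zero coefficients, and the column alternates between two orthogonal vectors with entries $\pm b^{-1/2}$.

For each $\alpha$ and each $l\le r_\alpha$, reserve another $b$ assets in group $\alpha$, or in group 1 if $\alpha=g$. They have zero characteristics, and their entries in column $l$ of $\sqrt N\bA_\alpha$ equal $\mu^lb^{-1/2}$ for a constant $\mu$. All unspecified characteristics and coefficients are zero. No group needs more than $(4S+3K)b\le N_s$ assets.

In each case the core returns follow the two-portfolio system. Every other return is a known linear function of the core returns and of independent standard normal errors. Hence \eqref{eq:test} holds for the full data.

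We next verify Conditions~\ref{c:reg} and~\ref{c:rho}. The columns of $W_j$ are supported on fixed disjoint sets. Thus $\|\Pi_j\Pi_{j+1}\|_2$ is the largest absolute cosine between corresponding columns, which is at most $\rho$. The matrices $W_j^\top W_j$ and $\Gamma_\alpha/N$ are diagonal, with entries in $[0.9/S,4S]$. Only core assets have both nonzero characteristics and nonzero coefficients, so $\|W_j^\top G\|_2\le4\theta\sqrt S\le1/2$.

Only the first $r_\alpha$ columns of $\bA_\alpha$ are nonzero. The reserved rows of $\bA_\alpha\Gamma_\alpha^{1/2}$ have singular values $\mu^l(\Gamma_\alpha/N)_{ll}^{1/2}$, $l\le r_\alpha$, and its core rows have spectral norm at most one. By Weyl's inequality, a large $\mu$ depending only on $S$ gives the required rank and gaps. All entries of $G$ and $W_j$ are $O(N^{-1/2})$. For a sufficiently large constant $\kappa$, every component of the two mixtures therefore belongs to $\mathcal P$.

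Finally, in cases (i), (ii) and (iii) respectively, consider
\[
(Q_1)_{12},\qquad(Q_g)_{12},\qquad\tfrac12\{\theta^2+\mu^2-(Q_1+Q_2-Q_g)_{11}\}.
\]
Each equals $\theta v^\top\gamma^{(1)}=\omega\theta\sqrt{Sb}\,\delta$, whose absolute value is at least a constant times $\psi$. Given $\widehat\bC$, let $\widehat\omega$ be the sign of the corresponding estimate from Lemma~\ref{l:Q}(a). For small $c$, the event $\ell(\widehat\bC)<c\psi$ implies $\widehat\omega=\omega$. By \eqref{eq:test}, $\mathbb P_\omega\{\ell(\widehat\bC)\ge c\psi\}\ge0.48$ for some $\omega$. Since $\mathbb P_\omega$ is a mixture over $\mathcal P$, the theorem follows.\qed

\section{Proofs of Theorem~\ref{t:upper} and the Corollaries}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
In all four parts $Nm^2\le T$, that is, $Nm\le n$. In parts (b)--(d), also $N^2m\le n$.

\emph{Least squares within periods.} Let $\E_j$ denote expectation given $\mathcal F_{(j-1)n}$. Define
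\[
\Sigma_j=R_jW_j^\top\Phi W_jR_j^\top,\qquad\widehat\Sigma_j=\frac1n\sum_{t\in\mathcal T_j}x_tx_t^\top,\qquad\Xi_j=\frac1n\sum_{t\in\mathcal T_j}e_tx_t^\top.
\]
The eigenvalues of $\Sigma_j$ lie in $[c,C]$. By \eqref{eq:F}, the entries of $F_j$ are $O(N^{-1/2})$. The vectors $x_t$ and $e_t$ are images of $\varepsilon_t$ under $\mathcal F_{(j-1)n}$-measurable matrices of bounded spectral norm. Condition~\ref{c:pre} gives $\E(z^\top\varepsilon_t)^4\le C\|z\|^4$ for fixed $z$. Hence, for every $\mathcal F_{(j-1)n}$-measurable vector $z$,
\begin{equation}\label{eq:mom}
\E_j\Xi_j=0,\qquad\E_j\|z^\top\Xi_j\|^2\le\frac{C\|z\|^2}n,\qquad\E_j\|\Xi_j\|^2\le\frac{CN}n,\qquad\E_j\|\widehat\Sigma_j-\Sigma_j\|^2\le\frac Cn.
\end{equation}
With probability at least $1-Cm/n\ge1-C/N$, all $\widehat\Sigma_j\succeq\Sigma_j/2$. We work on this event, where $\widehat F_j=F_j+\Xi_j\widehat\Sigma_j^{-1}$.

\emph{Variances.} We have
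\[
\widehat\phi_i^{\rm res}=\frac1T\sum_te_{it}^2-\frac1m\sum_j(\Xi_j\widehat\Sigma_j^{-1}\Xi_j^\top)_{ii}.
\]
By \eqref{eq:F}, the first term is $\phi_i-\chi_i(\phi)$ plus an average of $T$ martingale differences with bounded variance. The second terms are nonnegative, and their sum over $i$ is $O_p(N/n)$. Since $N/n\le\sqrt{N/T}$, it follows that $\|\widehat\phi^{\rm res}+\chi(\phi)-\phi\|=O_p(\sqrt{N/T})$.

On $[\kappa^{-1},\kappa]^N$, the entries of $W_j(W_j^\top\Phi W_j)^{-1}W_j^\top$ are $O(N^{-1})$. Differentiation gives $|\partial\chi_i/\partial\phi_l|\le CN^{-1}1\{i=l\}+CN^{-2}$. Thus $\chi$ is Lipschitz with constant $C/N\le1/2$. Clipping is nonexpansive, so the fixed point exists and
\begin{equation}\label{eq:phi}
\|\widehat\phi-\phi\|\le2\|\widehat\phi^{\rm res}+\chi(\phi)-\phi\|=O_p(\sqrt{N/T}).
\end{equation}

\emph{Linearization.} By Proposition~\ref{p:id}(a), $P_j\widehat H_j-P_jH=M_j+D_j$, where
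\[
M_j=P_j\Phi^{-1}\Xi_j\Sigma_j^{-1},\qquad D_j=P_j(\widehat\Phi^{-1}-\Phi^{-1})\widehat F_j+P_j\Phi^{-1}\Xi_j(\widehat\Sigma_j^{-1}-\Sigma_j^{-1}).
\]
The $M_j$ are martingale differences and satisfy the bounds for $\Xi_j$ in \eqref{eq:mom}. The remainders satisfy
\[
\|D_j\|\le C\|\widehat\phi-\phi\|(N^{-1/2}+\|\Xi_j\|)+C\|\Xi_j\|\,\|\widehat\Sigma_j-\Sigma_j\|.
\]
Let $a_j\ge0$ be nonrandom with $\sum_ja_j\le C$. By \eqref{eq:mom}, \eqref{eq:phi} and $\sqrt N/n\le T^{-1/2}$,
\begin{equation}\label{eq:rem}
\sum_ja_j\|D_j\|=O_p\{T^{-1/2}(1+N/\sqrt n)\}.
\end{equation}
This is $O_p(\sqrt{N/T})$ in part (a) and $O_p(T^{-1/2})$ in parts (b)--(d). For any estimator $\widehat H$, the matrix $\widehat G=\widehat\Phi\widehat H$ satisfies
\begin{equation}\label{eq:G}
\widehat G-G=\Phi(\widehat H-H)+(\widehat\Phi-\Phi)(\widehat H-H)+(\widehat\Phi-\Phi)H.
\end{equation}
The last term has norm $O_p(T^{-1/2})$, because the entries of $H$ are $O(N^{-1/2})$.

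\emph{Part (a).} We have $\overline H-H=(\sum_jP_j)^{-1}\sum_j(M_j+D_j)$. The inverse has spectral norm at most $C/m$, and $\E\|\sum_jM_j\|^2\le CmN/n$. With \eqref{eq:rem}, this gives $\|\overline H-H\|=O_p(\sqrt{N/T})$. By \eqref{eq:G} and $N\le T$, the same rate holds for $G$ and for each $Q_\alpha$. Lemma~\ref{l:Q}(b) completes the proof.

\emph{Part (b).} For each $l\le k$, telescoping gives $\sum_{j=l}^m\Pi_l\cdots\Pi_{j-1}P_j+\Pi_l\cdots\Pi_m=I$. Averaging over $l$ gives $\sum_{j\le m}L_jP_j+L_{m+1}=I$. Hence, by \eqref{eq:seq},
\[
\widetilde H-H=\sum_{j\le m}L_jM_j+\sum_{j\le m}L_jD_j+L_{m+1}(\overline H-H).
\]
The projections are idempotent, so Condition~\ref{c:rho} gives $\|\Pi_l\cdots\Pi_{j-1}\|_2\le\rho^{j-l-1}$. Therefore $\|L_j\|_2\le a_j:=Ck^{-1}\rho^{\max(j-k,0)}$, with $\sum_ja_j\le C$ and $\sum_ja_j^2\le C/k$.

By \eqref{eq:rem}, the second term has norm $O_p(T^{-1/2})$. By part (a), the third has norm $O_p(\rho^{m-k}\sqrt{N/T})=O_p(\beta_k)$. Since $L_j$ is $\mathcal F_{(j-1)n}$-measurable, the first term $M=\sum_jL_jM_j$ is a sum of martingale differences. For any nonrandom matrix $\Omega$,
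\[
\E\|M\|^2\le\frac{CN}{kn},\qquad\E\{\operatorname{tr}(\Omega^\top M)\}^2\le\frac{C\|\Omega\|^2}{kn}.
\]
In particular, $\|\widetilde H-H\|=O_p(\sqrt{N/(kn)})$. The middle term of \eqref{eq:G} then has norm $O_p(N/\sqrt{Tkn})=O_p(T^{-1/2})$. So $\widetilde G=\widehat\Phi\widetilde H$ satisfies
\[
\|\widetilde G-G-\Phi M\|=O_p(\beta_k),\qquad\|\widetilde G-G\|^2=O_p\{N/(kn)\}=O_p\{(kn)^{-1/2}\}.
\]
Each entry of $Q_\alpha$ is a quadratic form in $G$ with bounded operator norm. Its estimation error is $\operatorname{tr}\{\Omega^\top(\widetilde G-G)\}+O(\|\widetilde G-G\|^2)$ for a nonrandom $\Omega$ with $\|\Omega\|\le C$. This is $O_p\{(kn)^{-1/2}+\beta_k\}$, which is $O_p(\psi)$ by \eqref{eq:facts}. Now apply Lemma~\ref{l:Q}(b).

\emph{Part (c).} The matrix $(\sum_jP_j)^{-1}$ is now nonrandom. Repeat the proof of (b) with this matrix in place of $L_1,\dots,L_m$ and with no third term. The bounds hold with $a_j=C/m$, with $T$ in place of $kn$, and with $T^{-1/2}$ in place of $\beta_k$.

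\emph{Part (d).} Let $\mathcal A_\alpha$ be the linear map of Section~\ref{sec:est} that reads $\sqrt N\bA_\alpha$ from $G$, and put
\[
\Upsilon_\alpha=\frac1m\sum_j\mathcal A_\alpha(P_jH)^\top\mathcal A_\alpha(P_jH).
\]
The matrices $P_j$ and $\Phi$ are block diagonal across groups. Hence $\Upsilon_g=N\bA_g^\top\Phi^{-1}(m^{-1}\sum_jP_j)\Phi^{-1}\bA_g$, and the same formula with the $s$th diagonal blocks holds for $\Upsilon_s$. By Proposition~\ref{p:id}(b), $cQ_\alpha\preceq\Upsilon_\alpha\preceq CQ_\alpha$. So the range of $\Upsilon_\alpha$ is the row space of $\bC_\alpha$, and its nonzero eigenvalues exceed $c$.

Estimate $\Upsilon_\alpha$ by replacing $P_jH$ with $P_j\widehat H_j$. The error terms linear in $M_j$ have bounded $\mathcal F_{(j-1)n}$-measurable coefficients, so they average to $O_p(T^{-1/2})$. The terms linear in $D_j$ are $O_p(T^{-1/2})$ by \eqref{eq:rem}. The quadratic terms are at most
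\[
\frac Cm\sum_j\bigl(\|\Xi_j\|^2+N^{-1}\|\widehat\phi-\phi\|^2\bigr)=O_p(N/n)=O_p(T^{-1/2}).
\]
By the Davis--Kahan inequality, the projection on the $r_\alpha$ leading eigenvectors has error $O_p(T^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
We have $\psi\ge\beta_1=\rho^{m-1}\min(1,\sqrt{N/T})$, so Theorem~\ref{t:lower} gives the lower bound. If $Nm^2\le T$, Theorem~\ref{t:upper}(a) matches it. Otherwise the rate is of constant order, and $\widehat\bC=0$ attains it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:thr}]
By Theorems~\ref{t:lower} and~\ref{t:upper}(b), the minimax rate is $\psi$, and
\[
\sqrt T\,\psi=\min_{1\le l\le m}\max\bigl\{\sqrt{m/l},\ \rho^{\,m-l-m^*}\bigr\}.
\]
If $\liminf m/m^*>1$, the choice $l=\lfloor m-m^*\rfloor$ shows that this quantity is bounded. Conversely, suppose that it is bounded by some $C'>1$. Then some $l$ satisfies $l\ge m/C'^2$ and $m-l\ge m^*-O(1)$. Since $m^*\to\infty$, we obtain $\liminf m/m^*\ge(1-C'^{-2})^{-1}>1$.

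If $\limsup m/m^*<1$, then $\rho^{m-1-m^*}$ grows at least as a power of $N$, while $m=O(\log N)$. The minimum is then attained at $l=1$ for large $N$, and $\psi=\rho^{m-1}\sqrt{N/T}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Chamberlain(2022)]{chamberlain2022} Chamberlain, G. (2022). Feedback in panel data models. \emph{Journal of Econometrics} 226, 4--20.
\bibitem[Deshpande et~al.(2018)]{deshpande2018} Deshpande, Y., L. Mackey, V. Syrgkanis, and M. Taddy (2018). Accurate inference for adaptive linear models. In \emph{International Conference on Machine Learning}.
\bibitem[Kayalar and Weinert(1988)]{kayalar1988} Kayalar, S. and H.~L. Weinert (1988). Error bounds for the method of alternating projections. \emph{Mathematics of Control, Signals and Systems} 1, 43--59.
\bibitem[Khamaru et~al.(2021)]{khamaru2021} Khamaru, K., Y. Deshpande, T. Lattimore, L. Mackey, and M.~J. Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
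\bibitem[Lattimore(2023)]{lattimore2023} Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. In \emph{Conference on Learning Theory}.
\bibitem[Lee(2004)]{lee2004} Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica} 72, 1899--1925.
\bibitem[Lin et~al.(2023)]{lin2023} Lin, L., M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.
\bibitem[Metropolis et~al.(1953)]{metropolis1953} Metropolis, N., A.~W. Rosenbluth, M.~N. Rosenbluth, A.~H. Teller, and E. Teller (1953). Equation of state calculations by fast computing machines. \emph{Journal of Chemical Physics} 21, 1087--1092.
\bibitem[Mikusheva and S{\o}lvsten(2023)]{mikusheva2023} Mikusheva, A. and M. S{\o}lvsten (2023). Linear regression with weak exogeneity. arXiv:2308.08958.
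\bibitem[Nickell(1981)]{nickell1981} Nickell, S. (1981). Biases in dynamic models with fixed effects. \emph{Econometrica} 49, 1417--1426.
\bibitem[Pu et~al.(2025)]{pu2025} Pu, D., K. Fang, W. Lan, J. Yu, and Q. Zhang (2025). Reduced rank spatio-temporal models. \emph{Journal of Business \& Economic Statistics} 43.
\bibitem[Rigobon(2003)]{rigobon2003} Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics} 85, 777--792.
\bibitem[Stambaugh(1999)]{stambaugh1999} Stambaugh, R.~F. (1999). Predictive regressions. \emph{Journal of Financial Economics} 54, 375--421.
\bibitem[Tsybakov(2009)]{tsybakov2009} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Zhang et~al.(2026)]{zhang2026} Zhang, J., Y. Wu, D. Pu, W. Lan, and G. Feng (2026). A hierarchical group factor model with characteristic-driven global and local factors. arXiv:2611.19412.
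\end{thebibliography}

\end{document}
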